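# Simultaneous Anti-Concentration for Convex Statistics under Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint confidence set for group membership compares $N$ unit-wise statistics with $N$ unit-specific critical values. Simultaneous anti-concentration inequalities bound the probability that a small perturbation of the statistics changes the joint decision. We prove such an inequality for all convex functions of a Gaussian vector, with arbitrary dependence between units. It uses one quantile of each marginal distribution, is logarithmic in $N$, and does not involve the dimension or the form of the statistics. It also determines the price of cross-sectional dependence. If the marginal densities are bounded by one and the joint rejection probability is a fixed $\alpha\le 1/2$, the largest possible density at the decision boundary is of order $\sqrt{\log N}$ under independence and of order $\log N$ in general. We further show that the largest Gaussian perimeter of an intersection of $N$ convex sets, each depending on a $k$-dimensional projection, is of order $\sqrt{\log 2N}+(k\log 2N)^{1/4}$. This interpolates between the theorems of Ball and Nazarov. For the square root of the QLR statistic at positive critical values, we obtain the order $\sqrt{\log 2N}$ for any number of groups.

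**Keywords:** Anti-concentration, confidence set, grouped heterogeneity, cross-sectional dependence, Nazarov's inequality, Ehrhard's inequality, Gaussian perimeter

**JEL codes:** C12, C23, C38

## 1. Introduction

Panel models with a latent group structure assign each of $N$ units to one of $G$ groups. Dzemski and Okui (2018) measure the uncertainty in this assignment by a joint confidence set that compares a statistic $T_i$ for each unit with a critical value $c_i$ for that unit. Estimation moves all of these quantities by small amounts. To show that the movements are harmless, they bound the probability that $\max_i(T_i-c_i)$ lies close to zero. They call such a bound a *simultaneous anti-concentration inequality*.

Their inequality for the MAX statistic, which is a maximum of normal variables, allows the units to be dependent. Their inequality for the QLR statistic assumes independent units and a fixed number of groups, and they describe independence as essential to its proof.

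We ask what independence is worth. Suppose that we know how each statistic behaves on its own, and that we know nothing about the dependence between units except that the underlying moments are jointly normal. How concentrated can the joint statistic be at the decision boundary?

A union bound allows the density to grow by a factor of $N$, and for general statistics this cannot be improved. For standardized linear statistics, Nazarov's inequality reduces the factor to $\sqrt{\log N}$. Nonlinear statistics are usually approximated by maxima of linear ones, and the bound then deteriorates with the number of linear functions needed.

We show that convexity is enough. Let each $T_i$ be a convex function of a Gaussian vector, and let $c_i$ exceed the median of $T_i$ by $w_i>0$. If the joint rejection probability is $\alpha$, then the density of $\max_i(T_i-c_i)/w_i$ at zero is at most
$$8\alpha\log(4N/\alpha).$$
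No assumption is made on the covariance matrix, the dimension, or the smoothness of the statistics. Theorem 1 gives this bound for a general quantile. We draw three conclusions from it.

First, dependence has an exact price. For convex statistics with densities bounded by one and a fixed $\alpha\le1/2$, the worst case is of order $\sqrt{\log N}$ under independence and of order $\log N$ under arbitrary dependence. Theorem 2 also gives the sharp dependence on $\alpha$.

Second, we find the worst case for standardized convex statistics that are each based on $k$ moments. In geometric terms, this is the largest Gaussian perimeter of an intersection of $N$ convex sets that each depend on a $k$-dimensional projection. The answer was known to be of order $k^{1/4}$ for $N=1$ and of order $\sqrt{\log N}$ for $k=1$. Theorem 3 shows that the general answer is neither the sum nor the product of these, but $\sqrt{\log 2N}+(k\log 2N)^{1/4}$.

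Third, the QLR statistic needs neither independence nor a bound on the number of groups (Theorem 4).

All results concern the Gaussian limit of the testing problem. We do not prove a new Gaussian approximation, and our numerical constants are not optimal.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 explains our approach, Section 5 states the results, and Section 6 gives two applications. Proofs are in the Appendix.

## 2. Related Literature

Most anti-concentration bounds for maxima concern linear statistics. Nazarov's inequality (Nazarov 2003; Klivans, O'Donnell, and Servedio 2008) and the bound of Chernozhukov, Chetverikov, and Kato (2015) require variances that are bounded away from zero. Deng and Zhang (2020) relax this requirement. Vijaykumar (2026) removes it, bounding the density at $t>0$ of a maximum of $N$ centered normal variables by a multiple of $\log(N)/t$. De, Nadimpalli, and Servedio (2024) bound the growth of a polytope's Gaussian measure under dilation in a related way. Theorem 1 extends bounds of this type from $N$ linear functions to $N$ convex functions.

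Other results treat the maximum as a single object. Giessing (2023) expresses its concentration function through its variance. The preprint arXiv:2612.24214 treats convex functions with unit gradient and takes their curvature into account. Such bounds need information about the joint statistic, whereas ours needs only the marginals. Cattaneo, Masini, and Underwood (2025) also work from the marginals. They show that a factor of $N$ is unavoidable under an unrestricted copula, and they obtain better bounds for identically distributed variables whose copula has a convex diagonal. We assume neither property.

Ball (1993) proves that convex sets in $\mathbb R^k$ have Gaussian perimeter at most $4k^{1/4}$. Nazarov (2003) shows by a random construction that this order is attained; see also Nadimpalli and Pascale (2025). Our lower bound in Theorem 3 adapts his construction. Intersections of many low-dimensional convex sets appear in Chernozhukov, Chetverikov, and Kato (2017) as sparsely convex sets, and are handled by polytope approximation. This uses a number of facets that is exponential in $k$, so Nazarov's inequality gives at best $\sqrt{k+\log N}$. The bounds for maxima of Euclidean norms in Dzemski and Okui (2018) and Decker, Kong, and Volgushev (2025) also grow with the block dimension.

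Our proof combines known tools. Lemma B.1 is the existence theorem of semi-discrete optimal transport (Aurenhammer, Hoffmann, and Aronov 1998), familiar to econometricians as the inversion of market shares (Berry 1994). Log-concavity of such shares is used by Caplin and Nalebuff (1991), and is a discrete counterpart of the convexity of entropy along generalized geodesics (Ambrosio, Gigli, and Savaré 2008). Paouris and Valettas (2018) use Ehrhard's inequality to study the distribution of one convex function. To our knowledge, the splitting in Lemma B.2 and its use for anti-concentration are new.

## 3. Setting

The confidence set of Dzemski and Okui (2018) is a product of unit-wise sets $\{g:\hat T_i(g)\le\hat c_i(g)\}$, each enlarged by the estimated membership. The enlargement can only increase coverage, and we ignore it. The set then misses the true memberships $g_i^0$ exactly when $\hat T_i(g_i^0)>\hat c_i(g_i^0)$ for some $i$. Each statistic is a function of $G-1$ studentized moments, and the moments of all units are approximately jointly normal. We work with this normal limit.

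Let $X\sim N(0,I_n)$, where $n$ is arbitrary, and write $\gamma$ for its law. A *convex statistic* is a variable $f(X)$ with $f:\mathbb R^n\to\mathbb R$ convex. Every Gaussian vector is an affine image of a standard one, so this definition allows any covariance between the moments of different units.

**Example 1** (MAX). Let $Z_i\sim N(0,\Omega_i)$ be a linear image of $X$, with $\Omega_i$ a correlation matrix. Then $\max_h Z_{ih}$ is a convex statistic.

**Example 2** (QLR). For nonsingular $\Omega_i$, let
$$W_i=\min_{t\le0}\,(Z_i-t)'\Omega_i^{-1}(Z_i-t).$$
By duality,
$$\sqrt{W_i}=\max\{u'Z_i:\ u\ge0,\ u'\Omega_iu\le1\}, \tag{1}$$
so $\sqrt{W_i}$ is a convex statistic. The law of $W_i$ is a mixture of $\chi^2_v$ laws, $v=0,1,\dots,\dim Z_i$ (Kudo 1963; Dzemski and Okui 2018, Lemma E.14).

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The symbol $\asymp$ means equality up to positive universal factors. Throughout, $L=\log 2N$.

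## 4. Approach

### 4.1. Definition of simultaneous anti-concentration

Given statistics $T_i$ and critical values $c_i$, put
$$M=\max_{1\le i\le N}(T_i-c_i),\qquad \alpha=P(M>0).$$
We seek bounds on the probability that $M$ is close to zero. For a random variable $S$, write
$$\mathsf d(S)=\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}P(0<S\le\epsilon)$$
for its density at the decision boundary.

### 4.2. Motivation of the proof

Write each statistic as a maximum of affine functions, which we call pieces. Nazarov's argument pays for the number of pieces, and here that number is unlimited. Ehrhard's inequality controls one convex statistic however many pieces it has. But adding its bounds over units loses a factor of $N$, unless each unit rejects with probability of order $\alpha/N$.

We reconcile the two by splitting the pieces. Think of each piece as a product in a discrete-choice model, with the acceptance region as the outside option. Raise the threshold of every piece so that all market shares shrink by the same factor $e^{-\kappa}$.

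Some thresholds have to move far. Log-concavity of the shares shows that these pieces together contribute at most $\alpha\kappa$ to the density, on the scale set by the $w_i$.

The other pieces form a subfamily whose upper tail falls by $e^{-\kappa}$ over a short distance. For each unit, Ehrhard's inequality interpolates between this thin tail and the known marginal quantile. If $\kappa$ is about $4\log N$, it shows that the unit's part of the subfamily rejects with probability of order $\alpha/N$. A union bound over these parts is then affordable.

## 5. Results

### 5.1. General convex statistics

**Theorem 1.** *Let $T_1,\dots,T_N$ be convex statistics. Suppose that $c_i\in\mathbb R$, $w_i>0$ and $0<\delta\le1/2$ satisfy*
$$P(T_i\le c_i-w_i)\ge\delta,\qquad i=1,\dots,N.$$
*Let $S=\max_i(T_i-c_i)/w_i$, suppose that $\alpha=P(S>0)>0$, and put $\Lambda=8\log\{2N/(\alpha\delta)\}$. Then*
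$$P(0<S\le\lambda)\le\alpha\Lambda\lambda\qquad\text{for all }\lambda>0, \tag{2}$$
$$P(S>-\lambda)\le\alpha e^{\Lambda\lambda}\qquad\text{for all }0<\lambda<1. \tag{3}$$

The choice $\delta=1/2$ gives the bound stated in the Introduction. Smaller values of $\delta$ are often better, because any power of $1/N$ changes $\Lambda$ only by a constant factor. For standard normal $T_i$ and $c_i\ge0$, we can take $\delta=1/(4N)$ and $w_i\asymp\sqrt L$, which recovers the order of Nazarov's inequality.

The function $x\mapsto x\log\{2N/(\delta x)\}$ increases on $(0,1]$. Hence, if all $w_i$ equal $w$, then for every value of $\alpha$,
$$P(0<M\le\epsilon)\le\frac{8\epsilon}{w}\log\frac{2N}{\delta}. \tag{4}$$

**Remark 1.** Both normality and convexity are needed. For independent uniform variables on $[0,1]$, the density of the maximum at its median is at least $N/2$. These variables are linear functions of a log-concave vector, and they are also non-convex functions of a Gaussian vector.

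### 5.2. The price of cross-sectional dependence

Let $D(N,\alpha)$ be the supremum of $\mathsf d(M)$ over all $n$, all convex statistics $T_1,\dots,T_N$ whose Lebesgue densities are bounded by one, and all critical values with $P(M>0)=\alpha$. Let $D_{\rm ind}(N,\alpha)$ be the same supremum over independent statistics.

**Theorem 2.** *For all $N\ge1$ and $0<\alpha\le1/2$,*
$$D(N,\alpha)\asymp\frac{\alpha\log(N/\alpha)}{\sqrt{\log(1/\alpha)}},\qquad D_{\rm ind}(N,\alpha)\asymp\alpha\sqrt{\log(N/\alpha)}.$$

At a fixed confidence level, dependence can therefore square the factor $\sqrt{\log N}$, and it can do no more. One common factor is enough to attain the worst case. It spreads out every marginal distribution while hiding idiosyncratic components whose maximum is concentrated. The same example shows that the logarithm in Theorem 1 cannot be replaced by a function of smaller order.

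**Remark 2.** Some restriction on $\alpha$ is necessary. The statistics $T_i=-2^{-N}X_i+2N\sum_{j\le N}\max(-X_j,0)$ are convex. Their densities are at most $2\phi(0)+\phi(0)/2<1$, where the two terms come from the positive orthant and from its complement. Yet the orthant alone gives $\max_iT_i$ a density approaching $2\phi(0)N$ just below zero. At that point $\alpha$ is about $1-2^{-N}$.

### 5.3. Statistics based on $k$ moments

Call $T_i$ *standardized of order $k$* if $T_i=f_i(A_iX)$, where $A_i$ is a $k\times n$ matrix with orthonormal rows and $f_i:\mathbb R^k\to\mathbb R$ is a supremum of affine functions whose gradients have unit length. The MAX statistic is an example with $k=G-1$. So is the signed distance from $A_iX$ to a nonempty closed convex proper subset of $\mathbb R^k$.

The Gaussian perimeter of a closed set $K$ is $\Gamma(K)=\liminf_{\epsilon\downarrow0}\gamma(K^\epsilon\setminus K)/\epsilon$, where $K^\epsilon$ is the $\epsilon$-neighborhood of $K$.

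**Theorem 3.** *Let $k,N\ge1$ and $R=\sqrt L+(kL)^{1/4}$.*

*(i) If $T_1,\dots,T_N$ are standardized of order $k$, then $P(0<M\le\epsilon)\le200R\epsilon$ for all critical values and all $\epsilon>0$.*

*(ii) Taking the supremum over $n$, over matrices $A_i$ as above, and over closed convex sets $K_i\subset\mathbb R^k$,*
$$\sup\ \Gamma\Big(\bigcap_{i=1}^N\{x:A_ix\in K_i\}\Big)\asymp R.$$

The lower bound in (ii) is attained with independent blocks $A_iX$ and a set of measure at least $3/4$. Thus (i) is sharp, and in this class dependence changes the worst case only by a constant. Unit-wise dimensions up to $\log N$ have no effect on the order.

### 5.4. The QLR statistic

**Theorem 4.** *Let $W_1,\dots,W_N$ be as in Example 2, with blocks $Z_i$ of any dimensions and any joint Gaussian law. For all $r_1,\dots,r_N>0$ and $\epsilon>0$,*
$$P\Big(0<\max_i\big(\sqrt{W_i}-r_i\big)\le\epsilon\Big)\le200\,\epsilon\sqrt{\log 2N}. \tag{5}$$
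*Consequently, if $s_i\ge s>\epsilon$ for all $i$,*
$$P\Big(\big|\max_i(W_i-s_i)\big|\le\epsilon\Big)\le400\,\epsilon\sqrt{\log(2N)/s}. \tag{6}$$

With $s$ proportional to $\log N$, inequality (6) gives Lemma E.10 of Dzemski and Okui (2018). It does so without independence, without an upper bound on the $s_i$, and with a constant free of $G$.

When all $r_i$ are of order $\sqrt{\log N}$, Nazarov's argument (Lemma B.3) already gives (5). The new content is that the bound does not deteriorate for larger critical values, which are needed when $G$ is large. Independent one-dimensional blocks show that the order in (5) is sharp.

## 6. Applications

### 6.1. Coverage of joint confidence sets

Theorem 1 gives a Slutsky-type result for any convex statistic. Write $\hat T_i$ and $\hat c_i$ for the feasible statistic and critical value at the true membership.

**Corollary 1.** *Assume the conditions of Theorem 1 and let $0<\lambda\le1/\Lambda$. Suppose that the $\hat T_i$ and $\hat c_i$ can be coupled with $X$ so that*
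$$P\Big(\max_i\big|(\hat T_i-\hat c_i)-(T_i-c_i)\big|/w_i>\lambda\Big)\le\xi.$$
*Then $\big|P(\hat T_i>\hat c_i\text{ for some }i)-\alpha\big|\le2\alpha\Lambda\lambda+\xi$.*

For fixed $\alpha$ and $\delta$, estimation errors of order $o(w_i/\log N)$ are therefore negligible. The critical values need not be of Bonferroni type. They may be calibrated to the joint distribution, in which case the unit-wise levels can be as large as $\alpha$ and a union bound can lose a factor of $N$.

### 6.2. Largest eigenvalues

Let $T_i$ be the largest eigenvalue of $(B_i+B_i')/2$. Each $B_i$ is a $d\times d$ matrix of independent standard normal entries, and the matrices are jointly Gaussian with arbitrary dependence.

The median and the lower quartile of $T_i$ differ by an amount of order $d^{-1/6}$ as $d\to\infty$ (Tracy and Widom 1996). If $\alpha\le1/2$, every $c_i$ is at least the median. So (4) with $\delta=1/4$ gives, for large $d$ and a universal $C$,
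$$P(0<M\le\epsilon)\le C\epsilon\,d^{1/6}\log 2N.$$
The factor $d^{1/6}$ is already necessary for $N=1$. Theorem 3, which uses only the dimension, gives the factor $d^{1/2}$.

# Appendix

## A. Proofs of main results

The supporting lemmas are in Appendix B. We use two classical inequalities.

**(P)** (Prékopa 1973) For nonempty convex $A,B\subset\mathbb R^n$ and $0<\theta<1$, we have $\gamma((1-\theta)A+\theta B)\ge\gamma(A)^{1-\theta}\gamma(B)^\theta$.

**(E)** (Ehrhard 1983) For a convex statistic $T$, the function $u\mapsto\Phi^{-1}(P(T\le u))$ is concave on the set where $P(T\le u)>0$.

We also use standard facts about the normal tail. The hazard $\phi/\bar\Phi$ is increasing, and for $z\ge0$,
$$\max\{z,\tfrac34\}\le\frac{\phi(z)}{\bar\Phi(z)}\le z+1,\qquad\bar\Phi(z)\le\tfrac12e^{-z^2/2},\qquad1+z\asymp\sqrt{\log(1/\bar\Phi(z))}.$$

Three elementary observations recur.

- If $S_m\uparrow S$, then $P(S_m>u)\uparrow P(S>u)$ for every $u$.
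- We have $\mathsf d(\max\{S,S'\})\le\mathsf d(S)+\mathsf d(S')$.
- If $P(S\le u)$ is continuous in $u\ge0$ and $\mathsf d(S-u)\le C$ for all $u\ge0$, then $P(0<S\le\epsilon)\le C\epsilon$.

**Proof of Theorem 1.** Put $U_i=1+(T_i-c_i)/w_i$, so that $P(U_i\le0)\ge\delta$. Let $U=\max_iU_i$ and $\beta(t)=P(U>t)$, so that $\alpha=\beta(1)$. We show that for all $t,h>0$,
$$\beta(t)-\beta(t+h)\le\frac{8h}{t}\,\beta(t)\log\frac{2N}{\delta\beta(t)}. \tag{7}$$
This is trivial if $h>t$, and also if $\beta(t)=0$, when the right-hand side is read as zero.

*Step 1: Reduction to finitely many pieces.* A finite convex function is an increasing limit of maxima of finitely many affine functions. The approximations of $U_i$ also satisfy the quantile condition, and (7) passes to the limit. We may therefore assume that each $U_i$ has finitely many pieces. A constant piece is at most zero, because $P(U_i\le0)>0$. We drop such pieces, which does not change $\beta$ on $(0,\infty)$.

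*Step 2: Splitting.* Fix $0<h\le t$ and write $\beta=\beta(t)>0$. Define
$$a=\bar\Phi^{-1}(\delta)\ge0,\qquad z=\sqrt{2\log(2N/\beta)}>1,\qquad y=2z+a,\qquad\kappa=\log\frac{\beta}{\bar\Phi(y)}.$$
Since $\bar\Phi(y)\le\bar\Phi(z)\le\beta/(4N)$, we have $\kappa>0$.

Apply Lemma B.2 with $s=t$ to the pieces of all units together. It gives a set $J$ of pieces. Let $U_i^*$ be the maximum of those pieces of unit $i$ that belong to $J$. Then $U_i^*\le U_i$ and $P(U_i^*>2t)\le e^{-\kappa}\beta=\bar\Phi(y)$.

If $t<U\le t+h$, then either all $U_i^*$ are at most $t$ or one of them lies in $(t,t+h]$. Part (ii) of the lemma therefore gives
$$\beta(t)-\beta(t+h)\le\frac ht\beta\kappa+\sum_{i=1}^NP(t<U_i^*\le t+h). \tag{8}$$

*Step 3: The remaining terms.* Fix a unit with at least one piece in $J$, and let $\zeta(u)=\Phi^{-1}(P(U_i^*\le u))$. This function is finite on $[0,\infty)$ and is concave there by (E). We know that $\zeta(0)\ge-a$ and $\zeta(2t)\ge y$. Concavity gives
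$$\zeta(t)\ge\frac{y-a}2=z,\qquad\zeta(t+h)-\zeta(t)\le\frac ht\big(\zeta(t)+a\big).$$
The functions $\phi(x)$ and $(x+a)\phi(x)$ decrease on $[1,\infty)$. Hence
$$P(t<U_i^*\le t+h)\le\frac ht\big(\zeta(t)+a\big)\phi(\zeta(t))\le\frac ht(z+a)\phi(z)=\frac ht\cdot\frac{(z+a)\beta}{2N\sqrt{2\pi}}.$$
The sum in (8) is thus at most $(h/t)\beta y/5$.

*Step 4: Constants.* We have $\kappa\le-\log\bar\Phi(y)\le y^2/2+\log\{\sqrt{2\pi}(y+1)\}$. For $y\ge2$, the last logarithm is at most $4y/5+1/2$. So (8) gives
$$\beta(t)-\beta(t+h)\le\frac ht\,\beta\,\frac{(y+1)^2}2.$$
Moreover, $(y+1)^2/2\le4z^2+(a+1)^2$. Since $\delta\le e^{-a^2/2}/2$, we have $(a+1)^2\le2a^2+2\le4\log(1/\delta)$. This proves (7).

*Step 5: Conclusion.* Taking $t=1$ and $h=\lambda$ in (7) gives (2).

By (7), $\beta$ is locally Lipschitz on $(0,\infty)$. It is positive on $(0,1]$. On that interval, $H(t)=\log\{2N/(\delta\beta(t))\}$ satisfies $H'\le8H/t$ almost everywhere, so $H(t)/t^8$ is nonincreasing. Therefore
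$$H(1-\lambda)\ge(1-\lambda)^8H(1)\ge H(1)-8\lambda H(1)=H(1)-\Lambda\lambda,$$
which is (3). ∎

**Proof of Theorem 2.** Let $\zeta_i(u)=\Phi^{-1}(P(T_i\le u))$. The distribution function of $T_i$ is 1-Lipschitz. At a point where $\zeta_i$ equals $x$, its right derivative is therefore at most $1/\phi(x)$. By (E), the same bound holds at all later points.

*Upper bound for $D$.* Let $z_\alpha=\bar\Phi^{-1}(\alpha)\ge0$, and choose $m_i$ with $\zeta_i(m_i)=-1$. Since $P(T_i>c_i)\le\alpha$,
$$1+z_\alpha\le\zeta_i(c_i)-\zeta_i(m_i)\le(c_i-m_i)/\phi(1).$$
So Theorem 1 applies with $\delta=\Phi(-1)$ and $w_i=\phi(1)(1+z_\alpha)\asymp\sqrt{\log(1/\alpha)}$. Inequality (2) gives the bound.

*Lower bound for $D$.* Let $X_0,\dots,X_N$ be independent standard normal variables. Choose $c$ and $z$ so that
$$P(|X_0|>c)=\alpha/2,\qquad(1-\alpha/2)\Phi(z)^N=1-\alpha.$$
Then $c>1$ and $c\asymp\sqrt{\log(1/\alpha)}$. Also $\alpha/2\le N\bar\Phi(z)\le\alpha$ and $\bar\Phi(z)\le1/3$, so $z\asymp\sqrt{\log(N/\alpha)}$. Define
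$$T_i=2\max\{|X_0|,\ c(2X_i/z-1)\},\qquad c_i=2c.$$
Unit $i$ rejects exactly when $|X_0|>c$ or $X_i>z$, so $P(M>0)=\alpha$.

The variable $T_i/2$ is nonnegative, and its density is at most $2\phi(0)+(z/2c)\phi(z/2)\le2\phi(0)+\phi(1)<2$. Hence $T_i$ has density at most one. Restricting to the event $|X_0|\le c$ gives
$$\mathsf d(M)\ge(1-\alpha/2)\,\frac z{4c}\,N\phi(z)\Phi(z)^{N-1}\ge\frac{z^2}{8c}N\bar\Phi(z)\ge\frac{\alpha z^2}{16c}.$$

*Upper bound for $D_{\rm ind}$.* Put $z_i=\zeta_i(c_i)\ge0$. Independence gives $\sum_i\bar\Phi(z_i)\le-\log(1-\alpha)\le2\alpha$. Each $c_i$ is at least a median of $T_i$, so $\mathsf d(T_i-c_i)\le\phi(z_i)/\phi(0)$.

Let $z_*=\bar\Phi^{-1}(\alpha/N)$. If $z_i\le z_*$, then $\phi(z_i)\le(z_*+1)\bar\Phi(z_i)$. Otherwise $\phi(z_i)\le\phi(z_*)\le(z_*+1)\alpha/N$. Summing over $i$ gives $\mathsf d(M)\le3\alpha(z_*+1)/\phi(0)$.

*Lower bound for $D_{\rm ind}$.* Take $T_i=X_i$ and $c_i=c$, where $\Phi(c)^N=1-\alpha$. Then $c\ge0$ and $\alpha\le N\bar\Phi(c)\le2\alpha$. Hence $\mathsf d(M)=N\phi(c)\Phi(c)^{N-1}\asymp\alpha(1+c)\asymp\alpha\sqrt{\log(N/\alpha)}$. ∎

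**Proof of Theorem 3.** *Part (i).* By monotone approximation, we may assume that each $T_i-c_i$ is a maximum of finitely many pieces $a_j'X-b_j$, where $a_j$ is a unit vector in the row space of $A_i$. The law of $M$ is then continuous. Since the critical values are arbitrary, it suffices to show that $\mathsf d(M)\le200R$.

By Lemma B.3, the pieces with $b_j\le R$ contribute at most $R+1$.

For each unit that has pieces with $b_j>R$, let $V_i$ be the maximum of $a_j'X/b_j$ over those pieces. This is a positively homogeneous convex function of $A_iX\sim N(0,I_k)$. If the maximum of all pieces with $b_j>R$ lies in $(0,\epsilon]$, then $1<\max_iV_i\le1+\epsilon/R$. These pieces therefore contribute at most $\mathsf d(\max_iV_i-1)/R$. We divide the units into two classes.

First consider the units with $P(V_i\le1)\ge(2N)^{-2}$. Put $\eta=\frac14\min\{1,\sqrt{L/k}\}$. Lemma B.4(i) gives
$$P(V_i\le1-\eta)\ge(2N)^{-4}e^{-L/4}\ge(2N)^{-5}.$$
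By (4), these units contribute at most $48L/\eta\le192(L+\sqrt{kL})\le192R^2$ to $\mathsf d(\max_iV_i-1)$.

Each remaining unit satisfies $\mathsf d(V_i-1)\le\sqrt{2k}/(2N)$, by Lemma B.4(ii). Together they contribute at most $\sqrt{k/2}\le R^2$.

Since $R\ge1$, we obtain $\mathsf d(M)\le R+1+193R\le200R$.

*Part (ii), upper bound.* We may assume that each $K_i$ is nonempty and proper. Let $T_i$ be the signed distance from $A_iX$ to $K_i$, and let $c_i=0$. The intersection $K$ is the set on which $M\le0$. Since $M$ is 1-Lipschitz in $X$, we have $0<M\le\epsilon$ on $K^\epsilon\setminus K$. Now apply part (i).

*Part (ii), lower bound.* It suffices to find a polyhedron $K\subset\mathbb R^k$ with $\gamma(K)\ge1-1/(4N)$ and with $N\Gamma(K)$ at least a constant multiple of $R$. The product $K^N\subset\mathbb R^{Nk}$ then has perimeter $N\Gamma(K)\gamma(K)^{N-1}\ge\frac34N\Gamma(K)$.

If $k<32L$, then $R\le4\sqrt L$, and a half-space of measure $1-1/(4N)$ will do.

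If $k\ge32L$, put $\rho=(kL/2)^{1/4}$. Then $\rho\ge2\sqrt L>1$, $R\le2\rho$ and $\bar\Phi(\rho)\le1/(8N)$. We can therefore choose an integer $m\ge1$ with
$$\frac1{16N}\le m\bar\Phi(\rho)\le\frac1{8N}.$$
Draw $a_1,\dots,a_m$ independently and uniformly from the unit sphere, and let $K=\{x:a_j'x\le\rho\text{ for all }j\}$. Then $\gamma(K)\ge1-1/(8N)$ for every draw.

Let $Z\sim N(0,I_k)$. Given the $a_j$, the first facet contributes
$$\phi(\rho)\,P(a_j'Z\le\rho\text{ for all }j\ge2\mid a_1'Z=\rho)$$
to $\Gamma(K)$. With $r=a_1'a_2$, the bound on the normal hazard gives
$$P(a_2'Z>\rho\mid a_1'Z=\rho)=\bar\Phi\Big(\frac{\rho(1-r)}{\sqrt{1-r^2}}\Big)\le\bar\Phi\big(\rho(1-|r|)\big)\le\bar\Phi(\rho)e^{2\rho^2|r|}.$$
The variable $r$ is symmetric, and its even moments are at most those of $N(0,1/k)$. Hence $\mathbb Ee^{2\rho^2|r|}\le2e^{2\rho^4/k}=4N$.

Averaged over the $a_j$, the conditional probability that some other constraint fails is thus at most $4Nm\bar\Phi(\rho)\le1/2$. It follows that
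$$\mathbb E\,\Gamma(K)\ge\frac{m\phi(\rho)}2\ge\frac{\rho}{32N},$$
and some draw has the required perimeter. ∎

**Proof of Theorem 4.** The variables $\sqrt{W_i}$ have no atoms in $(0,\infty)$. For (5), it therefore suffices to show that $\mathsf d(\max_i(\sqrt{W_i}-r_i))\le200\sqrt L$ for all positive $r_i$.

Where $\sqrt{W_i}$ is positive, (1) expresses it as a countable supremum of centered unit-variance linear functions of $X$. By Lemma B.3, the units with $r_i\le4\sqrt L$ contribute at most $4\sqrt L+1$.

Now fix a unit with $r=r_i>4\sqrt L$. Let $\pi_v$ be its mixture weights, let $q_v=P(\chi_v\le r)$, and let $q=\sum_v\pi_vq_v=P(\sqrt{W_i}\le r)$. For $v>4r^2$, Chernoff's bound gives
$$q_v\le P(\chi_v^2\le v/4)\le(e^{3/4}/4)^{v/2}\le e^{-v/4}\le(2N)^{-16}. \tag{9}$$

*Case 1: $q\ge(2N)^{-2}$.* By (9), $\sum_{v\le4r^2}\pi_vq_v\ge(2N)^{-3}$. For $v\le4r^2$, apply Lemma B.4(i) to the ball of radius $r$ in $\mathbb R^v$, with $\eta=\sqrt L/r$. It gives $P(\chi_v\le r-\sqrt L)\ge q_v^2e^{-16L}$, which also holds for $v=0$. The Cauchy–Schwarz inequality then yields
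$$P\big(\sqrt{W_i}\le r-\sqrt L\big)\ge(2N)^{-22}.$$
By (4), all units in this case together contribute at most $184\sqrt L$.

*Case 2: $q<(2N)^{-2}$.* By Lemma B.4(ii), the density of $\chi_v$ at $r$ is at most $\sqrt{2vq_v}/r$. For $v\le4r^2$, this is at most $\sqrt{8q_v}$. For $v>4r^2$, it is at most $\sqrt{2v}\,e^{-v/8}/r\le\sqrt8\,e^{-r^2/2}$, by (9) and because $\sqrt v\,e^{-v/8}$ decreases for $v\ge4$. Hence
$$\mathsf d\big(\sqrt{W_i}-r\big)\le\sqrt8\,\big(\sqrt q+e^{-r^2/2}\big)\le2/N.$$
All units in this case together contribute at most $2$.

The total is at most $188\sqrt L+3\le200\sqrt L$, which proves (5).

For (6), take $r_i=\sqrt{s_i-\epsilon}$. Since $\sqrt{s_i+\epsilon}-r_i\le2\epsilon/\sqrt s$, the event in (6) implies $0<\max_i(\sqrt{W_i}-r_i)\le2\epsilon/\sqrt s$, up to a null set. ∎

**Proof of Corollary 1.** Outside an event of probability at most $\xi$, the event $\{S>\lambda\}$ implies that the feasible test rejects, and rejection implies $\{S>-\lambda\}$. Apply (2) and (3), and use $e^x-1\le2x$ for $0\le x\le1$. ∎

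## B. Lemmas

Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions on $\mathbb R^n$ with distinct gradients. For $b\in\mathbb R^m$, define
$$K(b)=\{x:\ell_j(x)\le b_j\text{ for all }j\},$$
$$C_j(b)=\{x:\ell_j(x)-b_j\ge0,\ \ \ell_j(x)-b_j\ge\ell_l(x)-b_l\text{ for all }l\}.$$
Up to null sets, $K(b)$ and the cells $C_j(b)$ partition $\mathbb R^n$. Write $p_j(b)=\gamma(C_j(b))$, so that $\sum_jp_j(b)=1-\gamma(K(b))$.

The inequalities that define $C_j(b)$ are affine in $(x,b)$ jointly. Hence $(1-\theta)C_j(b)+\theta C_j(b')\subset C_j((1-\theta)b+\theta b')$, and (P) gives
$$p_j\big((1-\theta)b+\theta b'\big)\ge p_j(b)^{1-\theta}p_j(b')^\theta,\qquad0\le\theta\le1. \tag{10}$$

**Lemma B.1** (Proportional shrinking). *Suppose that $p_j(b)>0$ for all $j$, and let $\kappa>0$. Then there is $b'$ such that $b_j'\ge b_j$ and $p_j(b')=e^{-\kappa}p_j(b)$ for all $j$.*

*Proof.* Put $q_j=e^{-\kappa}p_j(b)$, so that $q_j>0$ and $\sum_jq_j<1$. Consider
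$$\Psi(u)=\mathbb E\max\Big\{0,\ \max_j\big(\ell_j(X)-u_j\big)\Big\}+\sum_jq_ju_j.$$
With $u_j^+$ and $u_j^-$ denoting positive and negative parts,
$$\Psi(u)\ge\Big(1-\sum_jq_j\Big)\max_ju_j^-+\sum_jq_ju_j^+-\max_j\mathbb E|\ell_j(X)|.$$
So the continuous function $\Psi$ has a minimizer $b'$. Ties in the maximum have probability zero, so dominated convergence gives $\partial\Psi/\partial u_j=q_j-p_j(u)$. Hence $p_j(b')=q_j$.

Let $I=\{j:b_j'<b_j\}$. If $x\in C_j(b)$ with $j\in I$, then $\ell_j(x)-b_j'$ is positive and exceeds $\ell_l(x)-b_l'$ for every $l\notin I$. So $x$ lies in a cell $C_l(b')$ with $l\in I$. This gives $\sum_{j\in I}p_j(b')\ge\sum_{j\in I}p_j(b)$, which is possible only if $I$ is empty. ∎

**Lemma B.2** (Splitting). *Let $U$ be the maximum of finitely many nonconstant affine functions $\ell_j(X)$. Fix $t\in\mathbb R$ and $s,\kappa>0$, and put $\beta=P(U>t)$. There is a set $J$ of indices such that $U_J=\max_{j\in J}\ell_j(X)$, with $\max\emptyset=-\infty$, satisfies*

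*(i) $P(U_J>t+s)\le e^{-\kappa}\beta$;*

*(ii) $P(U_J\le t<U\le t+h)\le\beta\kappa h/s$ for all $0<h\le s$.*

*Proof.* Among functions with the same gradient, keep only one with the largest intercept. Put $b=(t,\dots,t)$, and then discard every $j$ with $p_j(b)=0$. These deletions leave $\max\{U,t\}$ unchanged almost surely, and the remaining cells have positive probability.

Take $b'$ from Lemma B.1 and set $J=\{j:b_j'\le t+s\}$. If $U_J>t+s$, then $X\notin K(b')$. This event has probability $\sum_jp_j(b')=e^{-\kappa}\beta$, which proves (i).

For (ii), let $\theta=h/s$ and $b^\theta=(1-\theta)b+\theta b'$. Then $b_j^\theta\ge t$ for all $j$, and $b_j^\theta\ge t+h$ for $j\notin J$. Thus $K(b)\subset K(b^\theta)$, and the event in (ii) implies $X\in K(b^\theta)\setminus K(b)$ almost surely. By (10), its probability is at most
$$\beta-\sum_jp_j(b^\theta)\le\beta(1-e^{-\kappa\theta})\le\beta\kappa\theta. \qquad ∎$$

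The next lemma is Nazarov's argument, in the form that we need.

**Lemma B.3.** *Let $S=\sup_j(a_j'X-b_j)$, where the index set is countable, $\|a_j\|=1$, and $b_j\le R$ for some $R\ge0$. Then $P(0<S\le\epsilon)\le(R+1)\epsilon$ for all $\epsilon>0$.*

*Proof.* By monotone approximation, we may assume that there are finitely many pieces and that the $a_j$ are distinct. Let $E_j$ be the event that piece $j$ attains the maximum. These events are disjoint up to null sets.

Write $X=\xi a_j+Y$, where $\xi=a_j'X$ is independent of $Y$. Since $a_l'a_j<1$ for $l\ne j$, the event $E_j$ has the form $\{\xi\ge\tau(Y)\}$. Given $Y$ and $E_j\cap\{S>0\}$, the variable $\xi$ is therefore standard normal conditioned to exceed $\max\{\tau(Y),b_j\}$. The conditional probability that $\xi\le b_j+\epsilon$ is at most
$$1-\frac{\bar\Phi(b_j+\epsilon)}{\bar\Phi(b_j)}\le1-\frac{\bar\Phi(R+\epsilon)}{\bar\Phi(R)}\le\frac{\epsilon\,\phi(R)}{\bar\Phi(R)}\le(R+1)\epsilon.$$
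The first inequality holds because the normal hazard is increasing. Multiply by $P(E_j\cap\{S>0\})$ and sum over $j$. ∎

**Lemma B.4** (Dilation). *Let $Z\sim N(0,I_k)$, let $K\subset\mathbb R^k$ be a Borel set, and put $m(\sigma)=P(Z\in\sigma K)$ for $\sigma>0$. Then*

*(i) $m(1-\eta)\ge m(1)^2e^{-4k\eta^2}$ for $0\le\eta\le1/4$;*

*(ii) $m$ is differentiable and $|m'(1)|\le\sqrt{2k\,m(1)}$.*

*Proof.* Let $\sigma=1-\eta$, and let $\varrho$ be the density of $N(0,\sigma^2I_k)$ with respect to $N(0,I_k)$. Then $m(1)=P(\sigma Z\in\sigma K)=\mathbb E[\varrho(Z)1\{Z\in\sigma K\}]$. A direct calculation gives
$$\mathbb E\varrho(Z)^2=\{1-(1-\sigma^2)^2\}^{-k/2}\le(1-4\eta^2)^{-k/2}\le e^{4k\eta^2}.$$
Part (i) follows from the Cauchy–Schwarz inequality.

For (ii), write $m(\sigma)=\int_K\sigma^k(2\pi)^{-k/2}e^{-\sigma^2\|x\|^2/2}\,dx$. Differentiating under the integral gives $m'(1)=\mathbb E[(k-\|Z\|^2)1\{Z\in K\}]$. Apply the Cauchy–Schwarz inequality and $\operatorname{Var}(\|Z\|^2)=2k$. ∎
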